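# Convexifying Security-Constrained OPF with Tap Changers on Loops: An Exact Criterion under Load Over-Satisfaction

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Lavaei showed that zero duality gap passes from the classical optimal power flow (OPF) problem to problems with contingencies and variable shunts, and asserted the same for real transformer ratios. We show that his hypothesis holds only for diagonal admittance matrices, and we replace it by one explicit inequality per loop. Our setting has resistive-inductive lines, load over-satisfaction and continuous ratios. We introduce a semidefinite relaxation that also lifts the doubled phase angles. It is exact for all admittance magnitudes, contingency lists, admissible limits and convex costs if and only if the loop inequalities hold. When they fail, no convex relaxation of the set of voltage products has this guarantee. The inequalities are restrictive and, for inductive networks, admit only short loops. They do admit loops with several tap changers separated by buses of fixed voltage magnitude, where the standard relaxation has a gap. Finally, choosing continuous ratios is weakly NP-hard on a family of networks that has zero duality gap for every frozen choice of ratios.**

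## I. INTRODUCTION

The optimal power flow (OPF) problem asks for the cheapest operating point of a power network. It is NP-hard [12], [13], yet its semidefinite relaxation is often exact [2]. In practice, an operator must also plan for outages and choose the settings of shunts and transformers.

Lavaei [1] studied whether exactness survives these additions. His main theorem gives zero duality gap for the security-constrained OPF (SCOPF) problem, provided that the classical problem has zero gap for all limits in every configuration. He obtained a similar result for shunts and complex transformer ratios. The proof for real ratios was omitted.

The relaxation is now known to fail on small networks [11], and later work sought verifiable conditions for exactness. When loads may be over-satisfied, it is exact on trees and on networks whose loops are all opened by phase shifters [3]–[5]. Zhang and Tse [4] also described the convex hull of the injection region of a lossless ring. Sojoudi and Lavaei [7] gave edge and cycle conditions for general quadratic programs. Madani, Sojoudi and Lavaei [6] proved exactness results for weakly cyclic networks with cycles of size three. See [8], [15] for surveys. For the SCOPF problem, [9] bounds the rank of a solution in terms of treewidth. For real ratios, Bingane, Anjos and Le Digabel [10] tightened the relaxation with a convex hull model of a single tap changer. We know of no earlier proof of an exactness criterion for variable real ratios on loops.

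This paper gives such a criterion, for resistive-inductive lines with load over-satisfaction. Each loop $C$ is assigned an explicit angle $\Phi(C)$. A new relaxation is exact for all admittance magnitudes and all SCOPF instances if and only if every loop satisfies the applicable condition below:

- $\Phi(C)\le\pi$, if the loop has no tap changer.
- $\Phi(C)\le\pi/2$, if its tap changers are all at one bus, or if each stretch of lines between them contains a bus of fixed voltage magnitude.
- $\Phi(C)=0$, otherwise.

Ratios and shunts at buses of fixed voltage magnitude may be required to stay the same after a contingency. The others are assumed to be adjustable.

Virtual terminals, the linearization of shunts, and the idea of repairing each configuration separately come from [1]. Our extra matrix variable is in the spirit of moment relaxations [14]. The main new step is an inequality that compares the voltage products with the doubled phase angles along a loop.

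Section II formulates the problem and examines the hypothesis of [1]. Section III contains the criterion and the hardness result. Section IV solves an example, and Section V concludes.

*Notations:* $\mathrm i$ is the imaginary unit, a bar denotes conjugation, and $*$ denotes the conjugate transpose. The inner product $\langle x,x'\rangle$ is linear in $x$. The relation $W\succeq0$ means that $W$ is Hermitian positive semidefinite.

## II. PRELIMINARIES AND PROBLEM FORMULATION

The network has buses $1,\dots,n$. Each line $e$ joins two distinct buses and has series admittance $y_e=|y_e|e^{-\mathrm i\phi_e}\ne0$, with $0\le\phi_e\le\pi/2$. Parallel lines are allowed. A *loop* is a simple cycle, possibly of two lines.

Each end of a line is attached to its bus either directly or through a tap changer of its own. A *terminal* is a bus or the line side of a tap changer. Write $\kappa(a)$ for the bus of terminal $a$. A tap terminal obeys

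$$V_a=\eta_aV_{\kappa(a)},\qquad \eta_a^{\min}\le\eta_a\le\eta_a^{\max},$$

where $0<\eta_a^{\min}<\eta_a^{\max}$. Some buses, possibly none, are *regulated*: they obey $|V_k|=v_k$ for a given $v_k>0$.

A vector $V$ of nonzero terminal voltages is *physical* if it satisfies these conditions. Its vector $u=(|V_a|^2)$ is then called *admissible*. The admissible vectors form a convex set. A physical vector is specified by an admissible $u$ and one phase $\delta_k$ per bus.

Put $W=VV^*$. For a line $e$ from terminal $a$ to terminal $b$, write $W_e=W_{ab}$. The power entering its series element at $a$ is $S_{ab}=\bar y_e(W_{aa}-W_e)$. Let $S_k(W)$ be the total power drawn by the lines and fixed shunts at the terminals of bus $k$. Line charging is counted among the shunts. The net supply $s_k$ at bus $k$ must satisfy

$$\operatorname{Re}\{s_k-S_k(W)\}\ge0,\qquad \operatorname{Re}\{e^{-\mathrm i\alpha_k^{\max}}(s_k-S_k(W))\}\ge0, \tag{1}$$

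where $\alpha_k^{\max}\in(0,\pi/2]$ is given. The value $\pi/2$ is ordinary load over-satisfaction. A smaller value models, in addition, an unlimited capacitor that consumes $\tan\alpha_k^{\max}$ units of active power per unit of reactive output.

Some lines are declared *limited*. A limit on such a line is any closed convex constraint on its $2\times2$ block of $W$ that stays satisfied when $\operatorname{Re}W_e$ alone is increased within the positive semidefinite cone. Examples are upper bounds on the series current or on the active or reactive flows, and two-sided bounds on $\operatorname{Im}W_e$. An apparent power rating also qualifies. Indeed, $\operatorname{Re}W_e\le(W_{aa}+W_{bb})/2$ gives

$$\max(|S_{ab}|,|S_{ba}|)=|y_e|\,\big|\max(W_{aa},W_{bb})-W_e\big|,$$

and this decreases with $\operatorname{Re}W_e$.

Configuration $0$ contains all lines, and each contingency $t=1,\dots,c$ contains a subset of them. Let $u$ and $s$ collect the vectors $u^{(t)}$ and $s^{(t)}$ of all configurations, and let $\nu$ collect any auxiliary variables.

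*SCOPF problem:* Minimize a continuous convex function of $(u,s,\nu)$ over a compact convex set, subject to the following conditions for each $t$:

- $W^{(t)}=V^{(t)}V^{(t)*}$ for a physical vector $V^{(t)}$.
- $\operatorname{diag}W^{(t)}=u^{(t)}$.
- The balance (1) and the line limits of configuration $t$ hold.

The convex set can encode loads, generator limits and outages, voltage limits, and the coupling constraints (7e)–(7g) of [1]. It can also encode variable shunts, through $b_k^{\min}u_k\le Q_{k,b}\le b_k^{\max}u_k$. At a regulated bus, $\eta_a^2=u_a/v_k^2$ and $b_k=Q_{k,b}/v_k^2$. Requiring these settings to agree across configurations is therefore a linear constraint.

We compare three relaxations. Each replaces the first condition above by membership of $W^{(t)}$ in a convex set.

*Relaxation 1:* The set $\mathcal W_1$ consists of all $W\succeq0$ with admissible diagonal such that $W_{aa'}$ is real and nonnegative whenever $\kappa(a)=\kappa(a')$. This is the complex form of the dual of the dual in [1], with its phase condition imposed on every pair of terminals of a bus.

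*Relaxation 2:* The set $\mathcal W_2$ consists of all $W\in\mathcal W_1$ for which there is an $n\times n$ matrix $X\succeq0$ with unit diagonal such that

$$\begin{bmatrix}v_l^2W_{aa}&\overline{W_{al}}&W_{al}\\ W_{al}&1&X_{kl}\\ \overline{W_{al}}&\overline{X_{kl}}&1\end{bmatrix}\succeq0,\qquad k=\kappa(a), \tag{2}$$

for every terminal $a$ and every regulated bus $l$. This description has polynomial size.

*Relaxation 3:* The set $\mathcal W_3$ is the convex hull of the matrices $VV^*$ with $V$ physical. It is the smallest convex set that could be used.

For a physical $V$, take $X_{kl}=e^{2\mathrm i(\delta_k-\delta_l)}$. The matrix in (2) is then $dd^*$, where

$$d=\big(v_l|V_a|,\ e^{\mathrm i(\delta_k-\delta_l)},\ e^{-\mathrm i(\delta_k-\delta_l)}\big)^T. \tag{3}$$

Hence $\mathcal W_3\subseteq\mathcal W_2\subseteq\mathcal W_1$. A relaxation is *exact* for an instance if it has the same optimal value as that instance, with value $+\infty$ for an infeasible problem.

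### A. Previous Results

In [1], power balance is an equality. The set $\mathcal D$ consists of the admittance matrices for which the classical OPF problem has zero duality gap under all limits. Theorem 2 of [1] states that the SCOPF problem has zero gap if the matrix of every configuration belongs to $\mathcal D$. Its proof applies the hypothesis to limits that fix the injection and the voltage magnitude at every bus. With such limits allowed, the hypothesis excludes every network with a line.

**Theorem 1:** Every matrix in $\mathcal D$ is diagonal.

*Proof:* Suppose that $Y_{kl}\ne0$ for some $k\neq l$. Choose $u>0$ with

$$|Y_{kl}|\sqrt{u_l}>\sum_{j\ne k,l}|Y_{kj}|\sqrt{u_j}.$$

At each bus $j$, fix the squared magnitude at $u_j$ and the injection at $\bar Y_{jj}u_j$. Take large line limits. The matrix $\operatorname{diag}(u)$ is feasible for the relaxation, so the dual value is finite. A feasible voltage vector would satisfy $\sum_{j\ne k}Y_{kj}V_j=0$, which the choice of $u$ forbids. The gap is therefore nonzero. ■

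### B. Problem Statement

Theorem 1 shows that a guarantee for all limits requires some slack in the constraints. We use the customary slack (1). The goal is to determine which networks then admit an exact convex relaxation of every SCOPF instance, and to find one semidefinite relaxation that serves all of them.

## III. MAIN RESULTS

### A. The Loop Test

A bus of a loop $C$ is a *break* if the two lines of $C$ at that bus use different terminals. Equivalently, at least one of them has a tap changer there. The breaks divide $C$ into *arcs*. An arc is *anchored* if one of its lines is attached directly to a regulated bus. Define

$$\Theta(C)=\begin{cases}\pi&\text{if there is no break},\\ \pi/2&\text{if there is one break, or there are several and every arc is anchored},\\ 0&\text{otherwise.}\end{cases}$$

Orient $C$, and let $r$ be its number of limited lines. Choose $\alpha_k\in[0,\alpha_k^{\max}]$ at each bus. Let every line $e$ that is not limited, running from bus $k$ to bus $l$, select one of its ends. Put $\chi_e=\phi_e-\alpha_k$ if it selects its tail, and $\chi_e=\alpha_l-\phi_e$ if it selects its head. When $r=0$, exclude the two selections "all tails" and "all heads". Maximizing over the angles and selections, define

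$$\Phi(C)=\frac{\pi r}{2}+\max\Big|\sum_e\chi_e\Big|.$$

The network *passes the loop test* if $\Phi(C)\le\Theta(C)$ for every loop.

To illustrate, take a loop of $L$ lines with $r=0$ and a common value $\alpha^{\max}$. Put $\beta=\max_e\max(\phi_e,\alpha^{\max}-\phi_e)$ and $\Delta=\max_e\phi_e-\min_e\phi_e$. A bus selected once contributes at most $\beta$ in absolute value. A bus selected twice contributes at most $\Delta\le\beta$, and there is at least one such bus. Therefore

$$\Phi(C)\le(L-2)\beta+\Delta. \tag{4}$$

Equality holds when $\Delta=0$, as is seen by letting all lines but one select their heads.

Thus, without line limits, $\Phi\le\pi/2$ for any two parallel lines, for any triangle with a common impedance angle, and for any triangle with impedance angles in $[70^\circ,80^\circ]$. The same holds for loops of up to eleven lines with $\phi_e=10^\circ$ and $\alpha^{\max}=20^\circ$. A lossless loop of four lines has $\Phi=\pi$.

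The main theorem rests on three lemmas. For $0<\theta<\pi$ and complex vectors $x,x'$, define

$$q_\theta(x,x')=\cot\theta\,\|x-x'\|^2+2\operatorname{Im}\langle x,x'\rangle.$$

Then

$$\operatorname{Re}\{e^{\mathrm i\theta}\langle x,x'\rangle\}=\frac{\cos\theta}{2}\big(\|x\|^2+\|x'\|^2\big)-\frac{\sin\theta}{2}\,q_\theta(x,x'). \tag{5}$$

**Lemma 1:** If $\theta_1,\dots,\theta_m>0$ have sum $\sigma<\pi$, then

$$\sum_{j=1}^mq_{\theta_j}(x_{j-1},x_j)\ge q_\sigma(x_0,x_m).$$

If equality holds and $x_0=x_m$, then all the $x_j$ are equal.

*Proof:* Let $m=2$ and $c_j=\cot\theta_j$. Then $c_1+c_2>0$ and $\cot\sigma=(c_1c_2-1)/(c_1+c_2)$. Completing the square shows that the left side exceeds the right side by

$$(c_1+c_2)\Big\|x_1-\frac{(c_1+\mathrm i)x_0+(c_2-\mathrm i)x_2}{c_1+c_2}\Big\|^2.$$

This gives both claims for $m=2$. For larger $m$, combine the first $m-1$ terms and use induction. ■

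Now give each oriented line a coefficient $A_e=|A_e|e^{\mathrm i\psi_e}\ne0$ with $|\psi_e|<\pi/2$. Reversing the line conjugates $A_e$. Define

$$\Gamma(W)=\sum_e\operatorname{Re}\{A_eW_e\},\qquad \Psi(C)=\sum_{e\in C}\psi_e,$$

where the second sum follows the orientation of $C$.

**Lemma 2:** Suppose that every loop satisfies $\Psi(C)=0$ or $|\Psi(C)|<\Theta(C)$. For each admissible $u$, there is a physical $V$ with squared magnitudes $u$ such that $\Gamma(W)\le\Gamma(VV^*)$ for all $W\in\mathcal W_2$ with diagonal $u$. Equality forces $W_e=(VV^*)_e$ on every line.

*Proof:* We first choose the phases. For a line from $a$ to $b$, put

$$w_e=|A_e|\sqrt{u_au_b},\qquad \theta_e=\psi_e+\delta_{\kappa(a)}-\delta_{\kappa(b)}.$$

Choose $B\in(0,\pi)$ with $|\Psi(C)|\le B$ for every loop. Let $h$ equal the cosine on $[-B,B]$, continued outside by its tangent lines. Since $h(\theta)\to-\infty$ as $|\theta|\to\infty$, the function $\sum_ew_eh(\theta_e)$ attains its maximum over $\delta\in\mathbf R^n$. Let $V$ have these phases, and orient the lines so that $\theta_e\ge0$.

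Stationarity says that $J_e=-w_eh'(\theta_e)$ is a circulation. It is nonnegative, and it is positive exactly where $\theta_e>0$. Decompose it into flows $J_C>0$ around directed loops. On each of these loops, the $\theta_e$ are positive and sum to $\Psi(C)$, so

$$0<\Psi(C)<\Theta(C). \tag{6}$$

In particular, $\theta_e\le B$ and $J_e=w_e\sin\theta_e$ on every line.

Let $W\in\mathcal W_2$ have diagonal $u$. Write $W_{ab}=V_a\bar V_b\langle x_a,x_b\rangle$ with unit vectors $x_a$. By (5),

$$2\big(\Gamma(VV^*)-\Gamma(W)\big)=\sum_{e=(a,b):\,\theta_e=0}w_e\|x_a-x_b\|^2+\sum_CJ_C\,q_C, \tag{7}$$

where $q_C=\sum_{e=(a,b)\in C}q_{\theta_e}(x_a,x_b)$. It suffices to show that $q_C\ge0$, with equality only if $x_a=x_b$ on each line of $C$. By (6), there are three cases.

*No break.* Lemma 1 applies to the closed chain and gives both claims.

*One break.* The loop is a chain between two terminals $a,a'$ of one bus, and $\langle x_a,x_{a'}\rangle$ is real. Lemma 1 gives $q_C\ge\cot\Psi(C)\,\|x_a-x_{a'}\|^2$, where the cotangent is positive. If $q_C=0$, then $x_a=x_{a'}$, and the equality clause of Lemma 1 applies.

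*Several breaks, every arc anchored.* Write $X_{kl}=e^{2\mathrm i(\delta_k-\delta_l)}\langle\xi_k,\xi_l\rangle$ with unit vectors $\xi_k$. Cut each arc at a regulated bus that anchors it, and discard empty pieces. Every piece is a chain of lines from a terminal $a$ to a terminal $b$, one of which is a regulated bus. Let $\sigma\in(0,\pi/2)$ be the sum of its $\theta_e$, and put

$$\zeta=\langle x_a,x_b\rangle,\qquad \mu=\langle\xi_{\kappa(a)},\xi_{\kappa(b)}\rangle.$$

Divide entry $(i,j)$ of (2) by $d_i\bar d_j$, with $d$ as in (3). Conjugate the result if the regulated end is $a$. This gives

$$M=\begin{bmatrix}1&\bar\zeta&\zeta\\ \zeta&1&\mu\\ \bar\zeta&\bar\mu&1\end{bmatrix}\succeq0.$$

Evaluating this form at $(-2\cos\sigma,\,e^{-\mathrm i\sigma},\,e^{\mathrm i\sigma})^T$ yields

$$4\cos^2\sigma+2-8\cos\sigma\operatorname{Re}\{e^{\mathrm i\sigma}\zeta\}+2\operatorname{Re}\{e^{2\mathrm i\sigma}\mu\}\ge0.$$

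Substitute (5) and divide by $\sin2\sigma>0$. The constants cancel, leaving

$$2\,q_\sigma(x_a,x_b)\ge q_{2\sigma}(\xi_{\kappa(a)},\xi_{\kappa(b)}). \tag{8}$$

The vectors $\xi_k$ are indexed by buses, so they form a closed chain even across the breaks. The doubled angles sum to $2\Psi(C)<\pi$. Apply Lemma 1 within each piece, then (8), and then Lemma 1 around the loop:

$$q_C\ \ge\sum_{\text{pieces}}q_\sigma(x_a,x_b)\ \ge\ \frac12\sum_{\text{pieces}}q_{2\sigma}(\xi_{\kappa(a)},\xi_{\kappa(b)})\ \ge\ 0.$$

If $q_C=0$, every inequality used is tight. The vectors $\xi_k$ in the chain then coincide. Hence $\mu=1$ and $q_\sigma(x_a,x_b)=0$ for each piece. Since $\mu=1$, the vector $(0,1,-1)^T$ lies in the kernel of $M$, which makes $\zeta$ real. Thus $x_a=x_b$, and Lemma 1 makes all vectors along the piece equal. ■

The relevant coefficients $A_e$ come from the constraints. For a given configuration, let $\ell_1,\dots,\ell_N$ be the linear functions

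$$-\operatorname{Re}S_k(W),\quad -\operatorname{Re}\{e^{-\mathrm i\alpha_k^{\max}}S_k(W)\},\quad |y_e|\operatorname{Re}W_e,\quad \pm|y_e|\operatorname{Im}W_e,$$

taken over all buses and all limited lines in service. For weights $p_j>0$, the sum $\sum_jp_j\ell_j$ equals $\Gamma$ plus a linear function of the diagonal. On a line from bus $k$ to bus $l$, the coefficient is

$$A_e=|y_e|\big(\bar z_ke^{\mathrm i\phi_e}+z_le^{-\mathrm i\phi_e}+\omega_e\big). \tag{9}$$

The *prices* $(z,\omega)$ depend linearly on $p$. They range over all $z_k\neq0$ with $0<\arg z_k<\alpha_k^{\max}$ and all $\omega_e$ with $\operatorname{Re}\omega_e>0$ on limited lines. On the other lines, $\omega_e=0$. Note that $\operatorname{Re}A_e>0$ and that $\psi_e$ does not depend on $|y_e|$.

**Lemma 3:** Let $C$ be a loop, with coefficients given by (9).

a) If $\Phi(C)\le\Theta$ for some $\Theta\in\{0,\pi/2,\pi\}$, then all prices give $\Psi(C)=0$ or $|\Psi(C)|<\Theta$.

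b) As the prices vary, $|\Psi(C)|$ takes every value in $[0,\Phi(C))$.

*Proof:* a) Put $\alpha_k=\arg z_k$. On a line that is not limited, $\psi_e$ lies between the two possible values of $\chi_e$. On a limited line, $|\psi_e|<\pi/2$. Hence $|\Psi|<\Phi$ if $r\ge1$.

Let $r=0$, and define

$$\gamma_e=\tfrac12(\alpha_k+\alpha_l)-\phi_e,\qquad t_e=\tfrac12\ln|z_l/z_k|,\qquad g(t,\gamma)=\arctan(\tanh t\,\tan\gamma).$$

Then $|\gamma_e|<\pi/2$ and $\psi_e=\frac12(\alpha_l-\alpha_k)+g(t_e,\gamma_e)$. Consequently,

$$\Psi=\sum_eg(t_e,\gamma_e),\qquad \sum_et_e=0.$$

The hypothesis gives $\sum_e\pm\gamma_e\le\Theta$ for every nonconstant choice of signs. Replacing $t$ by $-t$ if needed, we may assume $\Psi>0$, and we must show $\Psi<\Theta$.

If the $\gamma_e$ do not all have the same strict sign, then $\Psi<\sum_e|\gamma_e|\le\Theta$. Otherwise, negating both $t$ and $\gamma$ if needed, assume that all $\gamma_e>0$. Let $\tau>0$ be the sum of the positive $t_e$. Among the lines with $t_e<0$, let $m$ have the least $\gamma_e$. For $t\ge0$ and $\gamma>0$, the function $g$ increases in both arguments. It is also concave in $t$ and vanishes at $t=0$, so it is subadditive in $t$. Therefore

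$$\Psi\le\sum_{e\ne m}H(\gamma_e)-H(\gamma_m),\qquad H(\gamma):=g(\tau,\gamma). \tag{10}$$

The function $H$ extends to an increasing bijection of $[0,\pi/2]$. It is strictly convex there, since its derivative $\tanh\tau/(\cos^2\gamma+\tanh^2\tau\sin^2\gamma)$ is strictly increasing. Extend it further by $H(\gamma+\pi/2)=H(\gamma)+\pi/2$.

For $\gamma,\gamma'\in(0,\pi/2)$, move the two arguments apart with their sum fixed, until one reaches $0$ or $\pi/2$. Strict convexity gives $H(\gamma)+H(\gamma')<H(\gamma+\gamma')$. It follows that $H$ is superadditive on $[0,\infty)$. If $C$ has at least three lines, then

$$\sum_{e\ne m}H(\gamma_e)<H\Big(\sum_{e\ne m}\gamma_e\Big)\le H(\Theta+\gamma_m)=\Theta+H(\gamma_m),$$

and (10) gives $\Psi<\Theta$. If $C$ has two lines, (10) gives $\Psi<\pi/2$. In that case $\Theta=0$ is impossible, because it would force $\gamma_1=\gamma_2$ and $\Psi=0$.

b) The set of prices is connected, and $\Psi$ is continuous on it. Equal $z_k$ and real $\omega_e$ give $\Psi=0$. It remains to approach $\Phi(C)$.

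Take angles and selections that attain the maximum. Since the selections do not run all the way around the loop in one direction, there are integers $n_k$ such that each selecting line has its larger integer at the selected end. Take $\arg z_k$ near $\alpha_k$ and $|z_k|=R^{n_k}$ with $R$ large. Then $\psi_e$ is near $\chi_e$ on these lines. On each limited line, take $|\omega_e|$ much larger still, with argument near $\pm\pi/2$ according to the sign of $\sum_e\chi_e$. ■

### B. Security-Constrained Optimal Power Flow

**Theorem 2:** Fix all the network data of Section II except the magnitudes $|y_e|$. The following statements are equivalent:

i) The network passes the loop test.

ii) For all $|y_e|>0$, Relaxation 2 is exact for every SCOPF instance.

iii) For all $|y_e|>0$, Relaxation 3 is exact for every SCOPF instance.

Under (i), every $(u,s,\nu)$ that is feasible for Relaxation 2 is feasible for the SCOPF problem.

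*Proof:* Say that a physical $V$ *dominates* $W$ if $VV^*$ has the same diagonal as $W$ and $\ell_j(VV^*)\ge\ell_j(W)$ for all $j$. Replacing $W$ by $VV^*$ then preserves (1) and all line limits.

*(i) implies (ii).* Fix a configuration and $W\in\mathcal W_2$. Let $\mathcal E$ be the compact convex set of matrices in $\mathcal W_2$ with the same diagonal as $W$. For $T>0$, let $W_T$ minimize

$$\sum_{j=1}^N\exp\big(T(\ell_j(W)-\ell_j(W'))\big)\qquad\text{over }W'\in\mathcal E. \tag{11}$$

By first-order optimality, $W_T$ maximizes $\sum_jp_j\ell_j$ over $\mathcal E$ for some strictly positive weights. Lemmas 3(a) and 2 show that $W_T$ agrees with a physical $V_TV_T^*$ on the diagonal and on every line in service. The objective of (11) equals $N$ at $W'=W$, so

$$\ell_j(V_TV_T^*)\ge\ell_j(W)-\frac{\ln N}{T}\qquad\text{for all }j.$$

Any limit point of $V_T$ as $T\to\infty$ is physical and dominates $W$. Doing this in every configuration leaves $(u,s,\nu)$ unchanged. This proves (ii) and the last assertion.

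*(ii) implies (iii).* This follows from $\mathcal W_3\subseteq\mathcal W_2$.

*(iii) implies (i).* Suppose that $\Phi(C)>\Theta(C)$, and consider the contingency in which only the lines of $C$ remain. It suffices to find magnitudes $|y_e|$ and a matrix $W\in\mathcal W_3$ that no physical vector dominates. Indeed, fix $u^{(1)}=\operatorname{diag}W$ and $s^{(1)}=S(W)$. On the limited lines of $C$, require $\operatorname{Im}W_e^{(1)}=\operatorname{Im}W_e$ and $\operatorname{Re}W_e^{(1)}\ge\operatorname{Re}W_e$. Give configuration $0$ any feasible limits. Then Relaxation 3 is feasible and the SCOPF problem is not.

The construction has a common first step. Choose an admissible $u^0$ with all ratios strictly inside their ranges. Given prices with $0<\Psi(C)\le\pi$, choose $\theta_e>0$ with sum $\Psi(C)$. There is a physical $V^0$ with squared magnitudes $u^0$ and with $\psi_e+\delta_k-\delta_l=\theta_e$ on every line of $C$. Choose $|y_e|$ so that $|A_e|\sqrt{u_a^0u_b^0}\,\sin\theta_e=1$. For scalars $x_a$ and $V_a=x_aV_a^0$, (5) gives

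$$\Gamma(VV^*)=\Lambda(\operatorname{diag}VV^*)-\tfrac12q_C(x), \tag{12}$$

where $\Lambda$ is linear and $q_C$ is defined as in (7). In each case below, $C$ is oriented so that $\Psi(C)>0$.

*Case 1: $C$ has a break.* By Lemma 3(b), choose prices with $\Theta(C)<\Psi(C)<\pi$. If a physical $V$ has squared magnitudes $u^0$, then $x$ is constant over the terminals of each bus. Lemma 1 and (12) then give $\Gamma(VV^*)\le\Lambda(u^0)$.

We next find a physical $V^1$, with different magnitudes, for which $q_C(x^1)<0$.

- If $\Theta(C)=\pi/2$, choose the $\theta_e$ so that one tapped line has $\theta_e>\pi/2$. Let $x^1=\rho$ at a tap terminal of that line and $x^1=1$ elsewhere, where $\rho<1$ is close to $1$. Then $q_C(x^1)=(1-\rho)^2\cot\theta_e<0$.
- If $\Theta(C)=0$, there are several arcs, and one is not anchored. Let $|x^1_a|=\rho$ at the terminals of its lines and $|x^1_a|=1$ elsewhere, where $\rho<1$ is close to $1$. No regulated magnitude changes. Give $x^1$ phase $\delta$ at all terminals of the bus where this arc begins, and phase zero elsewhere. Only the two lines at that bus contribute, and $q_C(x^1)=2(\rho^2-1)\sin\delta+O(\delta^2)$. This is negative for small $\delta>0$.

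Let $u^1$ be the squared magnitudes of $V^1$. For small $\epsilon>0$, the vector $u^0-\epsilon(u^1-u^0)$ is admissible. Let $V^2$ have these squared magnitudes and the phases of $V^0$. Its multipliers $x_a$ are real and equal to $1+O(\epsilon)$, so its value of $q_C$ is $O(\epsilon^2)$. The matrix

$$W=\frac{\epsilon V^1V^{1*}+V^2V^{2*}}{1+\epsilon} \tag{13}$$

lies in $\mathcal W_3$ and has diagonal $u^0$. By (12), $\Gamma(W)>\Lambda(u^0)$ for small $\epsilon$. No physical vector dominates it.

*Case 2: $C$ has no break.* Here $\Phi(C)>\pi$. We first find prices at which $\Psi=\pi$ and the gradient of $\Psi$ is nonzero. By (9), $\Psi$ is harmonic in each complex price separately. Move from prices with $\Psi=0$ to prices with $\Psi>\pi$, changing one coordinate at a time. At some step, $\Psi$ is a nonconstant harmonic function of that coordinate and takes the value $\pi$. Its critical points are isolated, whereas its level sets have no isolated points. The required prices therefore exist.

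The loop has $L\ge3$ lines, since $|\psi_e|<\pi/2$. Take $\theta_e=\pi/L$ and number the buses around the loop. For physical vectors with squared magnitudes $u^0$, we have $|x_j|=1$ and

$$\Gamma(VV^*)=\frac1{\sin(\pi/L)}\sum_{j=1}^L\operatorname{Re}\{e^{\mathrm i\pi/L}x_j\bar x_{j+1}\}.$$

The sum is a circulant form with eigenvalues $\cos((2m-1)\pi/L)$, $m=0,\dots,L-1$. Its top eigenspace consists of the vectors $x_j=b_0+b_1e^{2\pi\mathrm ij/L}$. Since $L\geq3$, such a vector has constant modulus only if $b_0b_1=0$. The maximizers thus give exactly two sets of line entries. They belong to physical matrices $W^+$ and $W^-$ with $A_eW_e^\pm=e^{\pm\mathrm i\pi/L}/\sin(\pi/L)$. Hence $W_e^+-W_e^-=2\mathrm i/A_e$, and

$$\ell_j(W^+)-\ell_j(W^-)=\sum_e\operatorname{Re}\Big\{\frac{2\mathrm i}{A_e}\frac{\partial A_e}{\partial p_j}\Big\}=-2\frac{\partial\Psi}{\partial p_j}.$$

This is nonzero for some $j$. Put $W=(W^++W^-)/2$. A physical vector dominating $W$ would be a maximizer. Since $p>0$, it would also match every $\ell_j(W)$. Neither $W^+$ nor $W^-$ does so. ■

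The second matrix $X$ cannot be dropped.

**Corollary 1:** Relaxation 1 is exact for all $|y_e|>0$ and all SCOPF instances if and only if the network passes the loop test and every loop with at least two breaks has $\Phi(C)=0$. This remains true after adding convex constraints on $W$ that hold for $VV^*$ whenever $V$ obeys the tap relations, regardless of set points. The tap inequality (12) of [10] is one such constraint.

*Proof:* Under the stated condition, Lemma 3(a) gives $\Psi(C)=0$ on loops with several breaks. These loops do not occur in (7), so the sufficiency proof never uses $X$.

Conversely, the loop test is necessary by Theorem 2. If a loop has several breaks and $\Phi(C)>0$, use the second construction of Case 1 on any arc, ignoring the set points. The vectors $V^1,V^2$ obey the tap relations, and the matrix (13) still has the admissible diagonal $u^0$. It therefore lies in $\mathcal W_1$, satisfies the added constraints, and is not dominated. ■

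**Corollary 2:** Suppose that all lines are lossless and the network passes the loop test. Then Relaxation 2 remains exact when the first inequality in (1) is imposed as an equality.

*Proof:* The sum $\sum_k\operatorname{Re}S_k(W)$ depends only on the diagonal of $W$. A dominating vector increases none of its terms, so it preserves each of them. ■

The necessity part of Theorem 2 concerns a worst case. It uses a severe contingency, chosen admittance magnitudes, and the whole class of line limits. A particular instance can be exact when the test fails, and so can a narrower class of limits, such as the voltage-difference limits of [6]. Lemma 2 itself does not assume the test. It applies on any network to prices whose loop sums meet its hypothesis.

### C. Complexity of Choosing Transformer Ratios

Consider lossless networks with all buses regulated, no line limits, and at most one tap changer per line. Theorem 2 convexifies the SCOPF problem if every loop has at most three lines. Loops of four lines already make the problem hard.

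**Theorem 3:** Consider networks with lossless lines, no line limits, $\alpha_k^{\max}=\pi/2$, and all buses regulated at $1$, in which each loop has four lines and one tap changer. Fixed shunts are allowed.

a) If the ratios are frozen at any values, Relaxation 1 of the resulting network is exact for every SCOPF instance.

b) If the ratios range over intervals, deciding feasibility is weakly NP-hard, even with box limits and no contingencies.

*Proof:* a) A line with frozen ratio $\eta$ is equivalent to a line of admittance $\eta y_e$ with fixed shunts. Every loop then has $\Phi=\Theta=\pi$, and Corollary 1 applies.

b) We build a gadget with two states. Join a hub to a load bus by a path of three lines, each of admittance $-\mathrm i$. Add a direct line of admittance $-\mathrm i/5$, with a tap changer at the hub whose ratio lies in $[1/2,4/3]$. Place a unit shunt conductance at the tap terminal. The active load is $9/10$. The three buses other than the hub have no active generation and ample reactive generation.

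Let $\delta_1,\delta_2,\delta_3$ be the angle drops along the path. Active power balance requires

$$\sin\delta_1\ge\sin\delta_2\ge\sin\delta_3\ge\frac9{10}-\frac\eta5\sin(\delta_1+\delta_2+\delta_3).$$

With $w=3\eta/5\in[3/10,4/5]$, this implies

$$F_w:=\sum_{j=1}^3\sin\delta_j+w\sin(\delta_1+\delta_2+\delta_3)\ge\frac{27}{10}.$$

At a critical point of $F_w$, the three cosines are equal. If the sines are not all equal, then $F_w\le1+w<27/10$. If they all equal $x$, then $F_w=3(1+w)x-4wx^3$. For $w=3/10$, the maximum is thus $27/10$, attained only at $x=1$. For $w=4/5$, it is again $27/10$, attained only at $x=3/4$. Since $F_w$ is affine in $w$ and these maximizers differ, every intermediate $w$ is infeasible.

Both endpoint states are feasible, and the lines draw active power $9/10$ from the hub in each. With common angle drop $\delta$, the reactive draw is $1-\cos\delta+(\eta^2-\eta\cos3\delta)/5$. The total draws from the hub are as follows.

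| State | $\eta$ | Active draw | Least reactive draw |
|---|---|---|---|
| Low | $1/2$ | $23/20$ | $21/20$ |
| High | $4/3$ | $23/20+55/36$ | $21/20-D$ |

Here $D=\sqrt7/6-11/36>0$.

Take a subset-sum instance with positive integers $b_1,\dots,b_m$, total $B$ and target $T$. Attach $m$ gadgets to one hub, and multiply the admittances, shunt and load of gadget $j$ by $b_j$. Limit the active generation at the hub to $\frac{23}{20}B+\frac{55}{36}T$. Limit its reactive generation to a rational number in

$$\Big[\tfrac{21}{20}B-DT,\ \tfrac{21}{20}B-D(T-1)\Big).$$

Such a number can be found in polynomial time, because the interval has constant length.

Let $Z$ be the total weight of the gadgets in the high state. The active limit can be met exactly when $Z\le T$. The reactive limit can be met exactly when the integer $Z$ is at least $T$. The instance is therefore feasible if and only if some subset sums to $T$. ■

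## IV. AN EXAMPLE

The following example is solved analytically. Its wide tap ranges are chosen to keep the arithmetic simple.

Two buses are regulated at $1$ and joined by two lines without flow limits. Line A has admittance $1-3\mathrm i$ and a tap changer at bus 1. Line B has admittance $3$ and a tap changer at bus 2. Both ratios lie in $[1/2,5/2]$. Bus 2 has active load $6$, the generator limits are loose, and the cost is $P_{G_1}+2P_{G_2}$. With $\delta=\delta_1-\delta_2$ and no active surplus, the cost equals

$$17+\eta_A^2-3\eta_A(\cos\delta+\sin\delta)+6\eta_B^2-9\eta_B\cos\delta.$$

Minimizing over unrestricted ratios leaves

$$17-\tfrac{63}{16}-\tfrac94\sin2\delta-\tfrac{27}{16}\cos2\delta\ \ge\ \tfrac{41}{4}.$$

Equality holds at $\delta=\arctan(1/2)$, $\eta_A=9/(2\sqrt5)$ and $\eta_B=3/(2\sqrt5)$. These ratios are within range, so the optimal value is $41/4$.

Relaxation 1 admits a block-diagonal $W$ with one block per line. It can therefore use $\delta=\pi/4$ and $\eta_A=3/\sqrt2$ on line A, together with $\delta=0$ and $\eta_B=3/4$ on line B. These choices minimize the two line terms separately and give the value $73/8$. The gap is $9/8$, about eleven percent, although there is no gap once the ratios are frozen.

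The loop has two anchored arcs and $\Phi=\arctan3<\pi/2$. By Theorem 2, Relaxation 2 returns $41/4$.

## V. CONCLUSIONS

The hypothesis under which [1] transfers zero duality gap holds only for diagonal admittance matrices. For resistive-inductive networks with load over-satisfaction, we replaced it by a loop test. The test is necessary and sufficient for convex relaxation of the voltage products to be exact over all admittance magnitudes and SCOPF instances, including variable shunts and real transformer ratios. One semidefinite relaxation attains this limit, and its doubled-angle variables close a gap that the standard relaxation leaves on anchored loops with several tap changers. On lossless loops of four lines, continuous ratios already make feasibility weakly NP-hard. Discrete tap positions, and settings shared across contingencies at unregulated buses, are not covered.
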